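# The Exact Sample-Size Threshold of the Sparse-Group Pliable Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for the sparse-group pliable Lasso (SGPL) assume a restricted eigenvalue condition on a design made of products of predictors and modifying variables. We ask exactly how many observations the SGPL needs, and how this number depends on the modifiers. For Gaussian predictors and a fixed number of modifiers with any nondegenerate distribution, we find the sharp threshold for stable recovery, under both proportional and vanishing sparsity. No moment condition is required. The modifiers enter through one matrix map, the one that defines Tyler's scatter estimator, and their covariance does not determine the answer. For example, under vanishing sparsity a standardized binary modifier of prevalence $\pi$ costs nothing at first order if there are no interactions. If a positive fraction of the active groups have interactions, however small, the threshold grows like $1/\pi$.

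## 1 Introduction

The effect of a predictor often differs between subjects, and varying-coefficient models describe this by letting coefficients depend on modifying variables. The pliable Lasso (PL) of Tibshirani and Friedman (2020) fits such models in high dimensions, and the group pliable Lasso (GPL) of Kim et al. (2021) adds group structure. Davoudabadi et al. (2026) introduce the SGPL, which also allows sparsity within groups. Their error bound assumes a group restricted eigenvalue condition, whose validity, as they remark, depends on the predictors and modifiers together. This leaves open how large a study must be for a given population of modifiers.

For a Gaussian design the corresponding question is settled. Recovery by a convex penalty has a sharp threshold at the statistical dimension of its descent cone (Chandrasekaran et al., 2012; Stojnic, 2013; Amelunxen et al., 2014). The same threshold holds for many designs with independent entries (Oymak and Tropp, 2018). These results do not cover a pliable design, each of whose rows is a rank-one matrix.

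For designs of this product form, Ling and Strohmer (2015) and Flinth (2018) give sufficient sample sizes up to logarithmic factors, under incoherence assumptions. Sharp support-recovery thresholds are known for the multi-task group Lasso (Obozinski et al., 2011; Wang et al., 2013), and the second of these corresponds to a single categorical modifier. State evolution describes message-passing algorithms for matrix-valued signals in proportional dimensions (Tan and Venkataramanan, 2023). We know of no sharp threshold for the PL, GPL or SGPL, or for general modifier distributions.

In this article, we determine the threshold for every norm on the coefficient blocks and every nondegenerate modifier distribution. The proof starts from Gordon's (1985) inequality, used in both directions as in Stojnic (2013) and Thrampoulidis et al. (2015). Its use for several independent Gaussian blocks is due to Akhtiamov et al. (2024); see also Mallory et al. (2025). We pass from finitely many blocks to an arbitrary law, which gives an optimization over weight functions. We then reduce that problem by duality to a formula in matrices of order $1+K$, where $K$ is the number of modifiers.

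Section 2 fixes the model, and Section 3 states the thresholds. Section 4 examines their dependence on the modifiers. Sections 5 and 6 contain extensions and a discussion. Proofs are collected in the Supplementary material.

## 2 The pliable design

**Notation.** Put $q=1+K$. The matrix $\Gamma\in\mathbb R^{p\times q}$ has rows $(\beta_j,\theta_j^\top)$, and $e_0,\dots,e_K$ is the standard basis of $\mathbb R^q$. The predictors form $L$ groups of size $m$, giving blocks $\Gamma_l\in\mathbb R^{m\times q}$. We use the trace inner product $\langle\cdot,\cdot\rangle$ and its norm $\|\cdot\|$. The symbol $\Xi$ denotes a matrix of independent $N(0,1)$ entries, of the size the context requires and independent of everything else. The constants $c,C>0$ do not depend on $n$. "With high probability" means with probability tending to one.

Let $\tilde z_i=(1,z_i^\top)^\top$. Omitting the unpenalized intercept terms, the model is
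$$
y=\widetilde X\Gamma^*+\epsilon,\qquad (\widetilde X\Gamma)_i=x_i^\top\Gamma\tilde z_i,\qquad \epsilon\sim N(0,\sigma^2I_n).
$$
An SGPL estimate $\widehat\Gamma$ is an exact minimizer of $\frac1{2n}\|y-\widetilde X\Gamma\|^2+\lambda\Omega(\Gamma)$, where $\Omega(\Gamma)=\sum_l\omega(\Gamma_l)$ and
$$
\omega(H)=(1-\alpha)\Big(\sum_{j=1}^m\|H_{j\bullet}\|+\sqrt m\,\|H\|+\sum_{g=1}^G\sqrt{p_g/q}\,\|H_{\bullet g}\|\Big)+\alpha\|H\|_1. \tag{1}
$$
Here $H_{j\bullet}$ is a row, and $H_{\bullet g}$ consists of the $p_g$ columns of modifier group $g$. Unless stated otherwise, our results hold for any norm $\omega$.

**Assumption 1 (Design).** The sizes $K,m$ and the norm $\omega$ are fixed. The $x_i$ are i.i.d. $N(0,I_p)$. The $z_i$ are i.i.d. from a fixed law that is not concentrated on an affine hyperplane. Predictors, modifiers, signal and noise are independent.

**Assumption 2 (Signal).** As $L\to\infty$, one of the following holds with $\delta\in(0,\infty)$.

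- **(P) Proportional sparsity.** The blocks of $\Gamma^*$ are i.i.d. from a fixed law $\nu$ with $\nu\{0\}<1$, and $n/L\to\delta$.
- **(S) Vanishing sparsity.** Exactly $s$ blocks are nonzero, and these are i.i.d. from a fixed law $\nu$. Moreover $s\to\infty$, $\ell:=\log(L/s)\to\infty$, and $n/(2s\ell)\to\delta$.

Define
$$
F=\partial\Omega(\Gamma^*),\qquad \Omega'(H)=\max_{B\in F}\langle B,H\rangle,\qquad D=\{H:\Omega'(H)\le0\}.
$$
Thus $D$ is the closed descent cone of the penalty. Let $w_i=\tilde z_i/\|\tilde z_i\|$, with law $\mu$ on the unit sphere, and put
$$
(\mathcal XH)_i=x_i^\top Hw_i,\qquad \phi_n=\min_{H\in D,\ \|H\|=1}n^{-1/2}\|\mathcal XH\|.
$$
This is the restricted eigenvalue of the row-normalized design on $D$. The maps $\mathcal X$ and $\widetilde X$ have the same kernel, and $\|\widetilde XH\|\ge\|\mathcal XH\|$.

We say that **recovery is stable** if $\phi_n\ge c$ with high probability. In that case $\Gamma^*$ uniquely minimizes $\Omega$ subject to $\widetilde X\Gamma=\widetilde X\Gamma^*$. We say that **recovery fails** if, with high probability, some $H$ satisfies $\widetilde XH=0$ and $\Omega'(H)<0$. In that case $\Gamma^*$ is not a minimizer.

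## 3 Sample-size thresholds

We first replace the design by a Gaussian problem with weights on the modifier directions. For a nonnegative $a\in L^2(\mu)$, set
$$
R_a=\int a(w)^2ww^\top d\mu,\qquad N_a(H)=\int a(w)\|Hw\|\,d\mu.
$$

**Proposition 1 (Comparison for pliable designs).** *Suppose Assumption 1 holds. Let $\mathcal H$ be a compact subset of the unit ball of $\mathbb R^{p\times q}$ with $E_\Xi\max_{H\in\mathcal H}|\langle H,\Xi\rangle|\le C\sqrt n$, and let $f$ be continuous on $\mathcal H$. Both may depend on $n$ and may be random, independently of the design. For $\mathcal I=\{1\}$ or $\mathcal I=[0,1]$, define*
$$
\kappa=\sup_{a\ge0,\ \|a\|_{L^2}\in\mathcal I}E_\Xi\min_{H\in\mathcal H}\big\{N_a(H)-n^{-1/2}\langle H,\Xi R_a^{1/2}\rangle+f(H)\big\}.
$$
*Then*
$$
\max_{\|u\|\in\mathcal I}\min_{H\in\mathcal H}\Big\{\frac{\langle u,\mathcal XH\rangle}{\sqrt n}+f(H)\Big\}-o_P(1)\le\kappa\le\min_{H\in\mathcal H}\Big\{\frac{\|\mathcal XH\|}{\sqrt n}+f(H)\Big\}+o_P(1).
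$$

*Proof.* Supplement A.1.

The weights can be eliminated. For a $q\times q$ matrix $V\succ0$, define
$$
\Phi(V)=\Big(E\,\frac{\tilde z\tilde z^\top}{\tilde z^\top V\tilde z}\Big)^{-1}=\Big(\int\frac{ww^\top}{w^\top Vw}\,d\mu\Big)^{-1},\qquad |Y|_V^2=\operatorname{tr}\big(Y\Phi(V)Y^\top\big). \tag{2}
$$
The integrand is bounded, and Assumption 1 makes the integral invertible. In the expectations below, $\Gamma\sim\nu$ is a single block.

**Theorem 1 (Proportional sparsity).** *Under Assumptions 1 and 2(P), let*
$$
\mathcal E(R,\tau,V)=E\min_{B\in\partial\omega(\Gamma)}|\Xi R^{1/2}-\tau B|_V^2,\qquad
\delta_{\rm P}=\inf_{R\succ0,\ \tau\ge0}\ \sup_{V\succ0}\ \frac{\mathcal E(R,\tau,V)}{\langle V,R\rangle}.
$$

*(i) If $\delta>\delta_{\rm P}$, recovery is stable.*

*(ii) If $\delta<\delta_{\rm P}$, then $\phi_n\to0$ in probability.*

*(iii) If $\delta<\delta_{\rm P}$ and every affine hyperplane has probability zero under the law of $z$, recovery fails.*

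*Proof.* Supplement A.3.

**Remark 1.** For $K=0$ we have $\Phi(V)=V$, so $\delta_{\rm P}=\inf_\tau E\operatorname{dist}^2(\Xi,\tau\,\partial\omega(\Gamma))$. This is the usual statistical-dimension formula.

When few groups are active, the formula simplifies and failure below the threshold needs no extra condition.

**Theorem 2 (Vanishing sparsity).** *Under Assumptions 1 and 2(S), let $\mathcal V=\operatorname{conv}\{H^\top H:\omega(H)\le1\}$ and*
$$
\delta_{\rm S}=\sup_{V\in\mathcal V,\ V\succ0}\ E\min_{B\in\partial\omega(\Gamma)}\operatorname{tr}\big(B\Phi(V)B^\top\big).
$$
*Recovery is stable if $\delta>\delta_{\rm S}$ and fails if $\delta<\delta_{\rm S}$. The critical sample size is therefore $n\sim2\delta_{\rm S}\,s\log(L/s)$.*

*Proof.* Supplement A.4.

These thresholds also govern the penalized estimator with noisy data. In either regime, let $s$ be the number of nonzero blocks.

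**Corollary 1 (Estimation error).** *If recovery is stable and $\lambda=\sigma/\sqrt s$, then $\|\widehat\Gamma-\Gamma^*\|\le C\sigma$ with high probability. If recovery fails, then with high probability there is $b>0$ such that every estimate satisfies $\|\widehat\Gamma-t\Gamma^*\|\ge bt$, for all $t>0$, all $\lambda>0$ and all responses $y$.*

*Proof.* Supplement A.5.

**Remark 2.** Since $n\asymp s\log(eL/s)$ here, the first bound is a squared error of order $\sigma^2s\log(eL/s)/n$. The second shows that, when recovery fails, no tuning gives an error bound independent of the signal amplitude.

## 4 Effect of the modifying variables

A Gaussian design with row covariance $I_p\otimes R$ has, in regime (P), the threshold
$$
\delta_{\rm G}(R)=\inf_{\tau\ge0}E\min_{B\in\partial\omega(\Gamma)}\|\Xi-\tau BR^{-1/2}\|^2.
$$
To compare the two designs, recall that a Tyler scatter matrix of $\tilde z$ is a solution $T\succ0$ of
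$$
T=q\,E\,\frac{\tilde z\tilde z^\top}{\tilde z^\top T^{-1}\tilde z},\qquad\text{equivalently}\qquad\Phi(T^{-1})=qT^{-1}.
$$
One exists, for example, when $z$ has a density (Tyler, 1987).

**Corollary 2 (Comparison with Gaussian designs).**

*(i) In regime (P), $\delta_{\rm P}\ge\inf_{R\succ0}\delta_{\rm G}(R)$. If $T$ exists, then $\delta_{\rm P}\le q\,\delta_{\rm G}(T)$.*

*(ii) In regime (S), let $m=1$ and let $\omega$ be the coupling norm $\|(\beta_j,\theta_j)\|$ alone. Put $M=E\,\Gamma^\top\Gamma/\|\Gamma\|^2$. Then*
$$
\delta_{\rm S}=\sup_{V\succ0,\ \operatorname{tr}V=1}\langle M,\Phi(V)\rangle\ge1.
$$
*For $M\succ0$, equality holds if and only if $\Phi(M)=I$.*

*Proof.* Supplement A.6.

The value $1$ in (ii) is the threshold for a design with independent Gaussian entries. For an isotropic signal, $M=I/q$, it is attained exactly when $I$ is a Tyler scatter matrix of $\tilde z$.

For the SGPL penalty itself, the cost of a modifier depends sharply on whether interactions are present.

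**Corollary 3 (Unused and rare modifiers).** *Consider the norm (1) in regime (S).*

*(i) Suppose all true interactions vanish, $Ez=0$ and $\operatorname{Cov}(z)\preceq I$. Then*
$$
\delta_{\rm S}=\frac{E\min_{B\in\partial\omega(\Gamma)}\|Be_0\|^2}{\{1+(1-\alpha)\sqrt m\}^2},
$$
*which is the threshold of the model without modifiers.*

*(ii) Let $K=1$, and let $z$ be a standardized binary variable whose upper level has probability $\pi$. For fixed $\nu$,*
$$
\lim_{\pi\to0}\pi\,\delta_{\rm S}=\frac{E\min_{B\in\partial\omega(\Gamma)}\|Be_1\|^2}{\{1+(1-\alpha)(\sqrt m+2^{-1/2})\}^2}.
$$
*The numerator is positive whenever interactions occur with positive probability. It is at least $\alpha^2$ times the expected number of interactions in an active block.*

*Proof.* Supplement A.7.

**Remark 3.** In (ii), the population Gram matrix of the augmented design is the identity for every $\pi$. No function of that matrix, the penalty and the signal can therefore give the threshold, even up to a constant. The rare level must itself contain order $s\log(L/s)$ subjects, even if the true coefficients obey the pliable hierarchy.

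## 5 Extensions to other models

For $\alpha<1$, the PL penalty and the GPL penalty with equal group sizes are sums of block norms, so both theorems apply to them.

If the groups of predictors are independent with a common covariance $\Sigma\succ0$, replace $\omega$ by $\omega(\Sigma^{-1/2}\,\cdot)$ and $\Gamma$ by $\Sigma^{1/2}\Gamma$. This covers correlation within groups.

The proofs of both theorems use $\tilde z$ only through its direction. They therefore hold for any nonzero random vector not confined to a proper subspace, with linear hyperplanes in Theorem 1(iii). This includes real Gaussian versions of the self-calibration model of Ling and Strohmer (2015).

## 6 Discussion

For Gaussian predictors, the design condition behind the SGPL can be replaced by an explicit, asymptotically sharp sample size. That sample size depends on the modifiers only through the directions of the vectors $(1,z_i)$. Heavy tails therefore leave the threshold finite, whereas a rare subgroup can make it arbitrarily large.

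Our results keep the number of modifiers and the group size fixed, and take the predictors independent of the modifiers. They concern coefficient recovery and do not address exact support selection under noise. When the modifier law charges a hyperplane, Theorem 1 identifies the threshold for stability but makes no claim about unstable exact recovery below it. Allowing $K$ to grow polynomially with $n$ would require a different argument, since Proposition 1 discretizes the sphere.

---

# Supplementary material

## A Theoretical proofs

### A.1 Proposition 1

We use Gordon's (1985) inequality in the following form. Let $U,Y$ be continuous centered Gaussian processes on a product of compact sets. Suppose $EU_{st}U_{s't'}\ge EY_{st}Y_{s't'}$, with equality when $s=s'$. Then, for every continuous deterministic $d$,
$$
E\min_s\max_t(U_{st}+d_{st})\ge E\min_s\max_t(Y_{st}+d_{st}).
$$

Condition on the modifiers, $\mathcal H$ and $f$. The two outer quantities in the proposition are $n^{-1/2}$-Lipschitz functions of the predictor matrix $X$. Gaussian concentration lets us replace them by their expectations.

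**Discretization.** Fix $\eta\in(0,1)$ and a maximal $\eta$-separated set $v_1,\dots,v_J$ in the support of $\mu$. Its Voronoi cells $C_k$, with ties broken by index, have masses $\mu_k>0$. Their counts satisfy $n_k/n\to\mu_k$ almost surely. Replace each $w_i$ by the center of its cell. Uniformly over $\|u\|\le1$ and $H\in\mathcal H$, this changes $\langle u,\mathcal XH\rangle$ by at most
$$
\eta\sum_{j=0}^K\max_{H\in\mathcal H}\|XHe_j\|.
$$
Chevet's inequality bounds the mean of each maximum by $C(\sqrt n+E\max_{\mathcal H}|\langle H,\Xi\rangle|)$. The expected change is therefore $O(\eta\sqrt n)$.

**Comparison.** Split $X$ and $u$ by cells into $X_k$ and $u_k$. With independent standard Gaussians $\gamma_k\in\mathbb R$, $h_k\in\mathbb R^{n_k}$ and $g_k\in\mathbb R^p$, put
$$
U_{H,u}=\sum_k\big(u_k^\top X_kHv_k+\gamma_k\|u_k\|\|Hv_k\|\big),
$$
$$
Y_{H,u}=\sum_k\big(\|Hv_k\|\langle h_k,u_k\rangle-\|u_k\|\langle g_k,Hv_k\rangle\big).
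$$
The terms in $\gamma$ total at most $\|\gamma\|$ in absolute value, and $E\|\gamma\|\le\sqrt J$. The covariance of $U$ minus that of $Y$ is
$$
\sum_k\big(\|u_k\|\|u_k'\|-\langle u_k,u_k'\rangle\big)\big(\|Hv_k\|\|H'v_k\|-\langle Hv_k,H'v_k\rangle\big).
$$
This is nonnegative and vanishes if $u=u'$ or $H=H'$. Apply Gordon's inequality with $s=H$, and then to the negated processes with $s=u$. Since $\max\min\le\min\max$, we obtain
$$
E\max_u\min_H\Big(\frac U{\sqrt n}+f\Big)\le E\max_u\min_H\Big(\frac Y{\sqrt n}+f\Big)\le E\min_H\max_u\Big(\frac U{\sqrt n}+f\Big).
$$

For given $b_k=\|u_k\|$, the best direction of $u_k$ in the middle term is that of $h_k$, whatever $H$ is. The middle term thus equals $E\max_bA(b)$ over $b\ge0$ with $\|b\|\in\mathcal I$, where
$$
A(b)=\min_{H\in\mathcal H}\Big\{n^{-1/2}\sum_kb_k\big(\|h_k\|\|Hv_k\|-\langle g_k,Hv_k\rangle\big)+f(H)\Big\}.
$$
Each $A(b)$ has variance at most $2/n$. Also, $A$ is Lipschitz in $b$ with a constant whose mean is bounded in $n$. A finite net in $b$ gives $E\max_bA(b)=\max_bEA(b)+o(1)$.

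**Return to weight functions.** We may replace $\|h_k\|/\sqrt n$ by $\sqrt{\mu_k}$ at a cost $o(1)$. The matrix $\sum_kb_kg_kv_k^\top$ has the law of $\Xi R_b^{1/2}$, where $R_b=\sum_kb_k^2v_kv_k^\top$.

Given $a$, take $b_k^2=\int_{C_k}a^2d\mu$. Cauchy–Schwarz gives $\sum_kb_k\sqrt{\mu_k}\|Hv_k\|\ge N_a(H)-\eta$. Given $b$, take $a=b_k/\sqrt{\mu_k}$ on $C_k$. The same sum is then at most $N_a(H)+\eta$.

In both cases $\|a\|_{L^2}=\|b\|$ and
$$
\|R_a^{1/2}-R_b^{1/2}\|_{\rm op}\le\|R_a-R_b\|_{\rm op}^{1/2}\le\sqrt{2\eta}.
$$
For any $q\times q$ matrix $S$, Jensen's inequality gives $E\max_{\mathcal H}|\langle H,\Xi S\rangle|\le\|S\|_{\rm op}C\sqrt n$. Hence $\max_bEA(b)=\kappa+O(\sqrt\eta)+o(1)$. All errors are uniform in $\mathcal H$ and $f$. Let $n\to\infty$ and then $\eta\to0$. ∎

### A.2 Auxiliary lemmas

**Lemma 1.** *For $V\succ0$ and any matrix $Y$ with $q$ columns,*
$$
|Y|_V^2=\min\Big\{\int\|\chi(w)\|^2\,w^\top Vw\,d\mu:\ \int\chi(w)w^\top d\mu=Y\Big\}.
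$$
*Moreover, $V\preceq\Phi(V)\preceq C\operatorname{tr}(V)I$.*

*Proof.* The function $\chi_0(w)=Y\Phi(V)w/(w^\top Vw)$ is feasible and has value $|Y|_V^2$. For any feasible $\chi$,
$$
\int\langle\chi-\chi_0,\chi_0\rangle\,w^\top Vw\,d\mu=\Big\langle\int(\chi-\chi_0)w^\top d\mu,\ Y\Phi(V)\Big\rangle=0,
$$
so $\chi_0$ is optimal. The matrix $V^{1/2}\Phi(V)^{-1}V^{1/2}$ has trace one, which gives the lower bound. The upper bound follows from $w^\top Vw\le\operatorname{tr}V$. ∎

The next lemma supplies the weights used above the threshold.

**Lemma 2.** *Let $\mathcal D$ be a nonempty convex set of square-integrable random $m\times q$ matrices on a fixed probability space. Let $\mathcal W$ be a compact convex set of positive semidefinite matrices containing a positive definite one. Suppose*
$$
\sup_{V\in\mathcal W,\ V\succ0}\ \inf_{\Delta\in\mathcal D}E|\Delta|_V^2<t.
$$
*Then there are $\Delta\in\mathcal D$ and $a\ge0$ with the following properties.*

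*(a) $\max_{V\in\mathcal W}\langle V,R_a\rangle<t$.*

*(b) If $R_av=0$, then $\Delta v=0$ almost surely.*

*(c) For independent copies $\Delta_1,\dots,\Delta_J$ of $\Delta$, there is a random $r_J\ge0$ with $Er_J\to0$ such that*
$$
J^{-1/2}\sum_{l\le J}\langle H_l,\Delta_l\rangle\le N_a(H)+r_J
$$
*for every $H$ with at least $J$ blocks and $\|H\|\le1$.*

*Proof.* Consider the convex set of random functions $\chi\in L^2(P\otimes\mu;\mathbb R^m)$ with $\int\chi w^\top d\mu\in\mathcal D$. The functional
$$
Q(\chi,V)=E\int\|\chi\|^2\,w^\top Vw\,d\mu
$$
is convex in $\chi$ and linear in $V$, and $\mathcal W$ is compact. Fan's (1953) minimax theorem gives $\inf_\chi\max_VQ=\max_V\inf_\chi Q$.

For $V\succ0$, Lemma 1 shows that $\inf_\chi Q=\inf_{\mathcal D}E|\Delta|_V^2$. The function $V\mapsto\inf_\chi Q$ is concave and nonnegative, so its maximum equals its supremum over the positive definite members of $\mathcal W$. We may therefore choose $\chi$ with $\max_VQ<t$.

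Put $\Delta=\int\chi w^\top d\mu$ and $a(w)^2=E\|\chi(w)\|^2$. Then (a) holds. If $R_av=0$, then $\chi(w)\,w^\top v=0$ almost everywhere, which gives (b).

For (c), take independent copies $\chi_l$ and put $a_J^2=J^{-1}\sum_l\|\chi_l\|^2$. By Cauchy–Schwarz,
$$
J^{-1/2}\int\sum_{l\le J}\langle H_lw,\chi_l(w)\rangle\,d\mu\le\int a_J\|Hw\|\,d\mu\le N_a(H)+\int|a_J-a|\,d\mu.
$$
The last integral tends to zero in mean, by the law of large numbers and dominated convergence. ∎

Below the threshold we must rule out all weights at once. Let $\operatorname{dist}_V$ denote distance in the norm $|\cdot|_V$, and let $D_1=\{H\in D:\|H\|\le1\}$.

**Lemma 3.** *Suppose $\Gamma^*\ne0$.*

*(a) For all $a\ge0$ and $Y\in\mathbb R^{p\times q}$,*
$$
\max_{H\in D_1}\Big\{\frac{\langle H,Y\rangle}{\sqrt n}-N_a(H)\Big\}\ge c\inf_{\tau\ge0}\sup_{V\succ0}\frac{\big[n^{-1/2}\operatorname{dist}_V(Y,\tau F)-\langle V,R_a\rangle^{1/2}\big]_+}{\sqrt{\operatorname{tr}V}}. \tag{3}
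$$

*(b) If $\max_{\|u\|=1}\min_{H\in D_1}\langle u,\mathcal XH\rangle<0$, then some $H$ satisfies $\mathcal XH=0$ and $\Omega'(H)<0$.*

*Proof.* (a) The function $N_a$ is the support function of the compact convex set
$$
\mathcal C_a=\Big\{\int\chi w^\top d\mu:\ \|\chi(w)\|\le a(w)\Big\}.
$$
Since $F$ is compact, convex and omits zero, the polar cone of $D$ is $\bigcup_{\tau\ge0}\tau F$. By the minimax theorem, the left side of (3) equals
$$
\min_{A\in\mathcal C_a,\ \tau\ge0,\ B\in F}\big\|n^{-1/2}(Y-\tau B)-A\big\|.
$$
Lemma 1 gives $\|\cdot\|\ge c|\cdot|_V/\sqrt{\operatorname{tr}V}$ and $|A|_V^2\le\langle V,R_a\rangle$. The triangle inequality now yields (3).

(b) The convex cone $\mathcal XD$ lies in no half-space through the origin, so it equals $\mathbb R^n$. Choose $H_1\in D$ with $\mathcal XH_1=\mathcal X\Gamma^*$. Then $H=H_1-\Gamma^*$ lies in the kernel, and $\Omega'(H)\le-\Omega(\Gamma^*)<0$. ∎

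The right side of (3) depends on $a$ only through $R_a$, whose trace is $\|a\|_{L^2}^2$. Suppose it is at least $c$ with high probability, uniformly in $R_a$. Being nonnegative, it then has conditional mean over $\Xi$ at least $c/2$ with high probability. This is how we show that $\kappa$ is negative.

### A.3 Theorem 1

Since $pq=O(n)$, every subset of the unit ball satisfies the width condition of Proposition 1. With high probability, a positive fraction of the blocks are nonzero.

**(i) Stability.** Choose $t\in(\delta_{\rm P},\delta)$, $R\succ0$ and $\tau\ge0$ with $\sup_V\mathcal E(R,\tau,V)/\langle V,R\rangle<t$. Apply Lemma 2 with
$$
\mathcal W=\{V\succeq0:\langle V,R\rangle\le1\},\qquad \mathcal D=\{\Xi R^{1/2}-\tau B\},
$$
where $B$ ranges over measurable functions of $(\Gamma,\Xi)$ with values in $\partial\omega(\Gamma)$. Part (a) gives $R_a\preceq tR$.

For $v\ne0$, the vector $\Xi R^{1/2}v$ is unbounded while $Bv$ is bounded, so part (b) gives $R_a\succ0$. Thus $\int a\,ww^\top d\mu\succ0$, and for $\|H\|=1$,
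$$
N_a(H)\ge\int a\|Hw\|^2d\mu\ge c. \tag{4}
$$

Apply the chosen function $B$ to every block. This gives an element of $F$, whose inner product with any $H\in D$ is nonpositive. By part (c), every unit $H\in D$ satisfies
$$
\langle H,\Xi R^{1/2}\rangle\le\sum_l\langle H_l,\Delta_l\rangle\le\sqrt L\,(N_a(H)+r_L).
$$
Put $a'=a/\sqrt t$, so that $R_{a'}\preceq R$. By Jensen's inequality, replacing $R_{a'}$ by $R$ can only decrease the expected minimum in the definition of $\kappa$. Therefore
$$
E_\Xi\min_{H\in D,\ \|H\|=1}\big\{N_{a'}(H)-n^{-1/2}\langle H,\Xi R_{a'}^{1/2}\rangle\big\}\ge c\,(t^{-1/2}-\delta^{-1/2})-o_P(1).
$$
The left side is homogeneous in $a'$. Normalize $a'$ and apply the upper bound on $\kappa$ in Proposition 1, with $f=0$. This gives $\phi_n\ge c$ with high probability.

**(ii) Instability.** Fix $\eta>0$ and an independent copy $\Xi'$ of $\Xi$. In Proposition 1 take
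$$
\mathcal H=D_1,\qquad \mathcal I=[0,1],\qquad f(H)=-\eta n^{-1/2}\langle H,\Xi'\rangle.
$$
We apply (3) to $Y_R=\Xi R^{1/2}+\eta\Xi'$, where $R\succeq0$ and $\operatorname{tr}R\le1$.

Subgradients at nonzero blocks have dual norm one, so $\operatorname{dist}(0,F)\ge c\sqrt L$ with high probability. The choice $V=I$ thus handles every $\tau$ above some constant $\tau_0$.

For fixed $(R,\tau,V)$, the law of large numbers gives
$$
n^{-1/2}\operatorname{dist}_V(Y_R,\tau F)-\langle V,R\rangle^{1/2}\ \longrightarrow\ \{\mathcal E(R+\eta^2I,\tau,V)/\delta\}^{1/2}-\langle V,R\rangle^{1/2}. \tag{5}
$$
For fixed $V$, the convergence is uniform over $\operatorname{tr}R\le1$ and $\tau\le\tau_0$. Indeed, the distance term is Lipschitz in $(R^{1/2},\tau)$ with constant $O_P(1)$.

Because $\delta<\delta_{\rm P}$ and $R+\eta^2I\succ0$, every pair $(R,\tau)$ admits a $V$ that makes the limit positive. By continuity and compactness, finitely many matrices $V$ give a common positive lower bound. Hence $\kappa\le-c$ with high probability.

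The two outer quantities in Proposition 1 are equal here, by the minimax theorem. So some $H\in D_1$ satisfies $\|\mathcal XH\|<\eta\langle H,\Xi'\rangle$. This $H$ is nonzero, and
$$
\phi_n\le\eta\|\Xi'\|/\sqrt n\le2\eta\sqrt{mq/\delta}
$$
with high probability. As $\eta$ is arbitrary, $\phi_n\to0$.

**(iii) Failure.** Repeat the argument with $\eta=0$, $\mathcal I=\{1\}$ and $\operatorname{tr}R=1$. We need only make the limit (5) positive when $R$ is singular.

Take a unit vector $v$ with $Rv=0$, and put $V_t=vv^\top+tI$. Then $\langle V_t,R\rangle=t$. Since $\mu(v^\perp)=0$,
$$
t\,\Phi(V_t)^{-1}=\int\frac{t\,ww^\top}{(v^\top w)^2+t}\,d\mu\longrightarrow0\qquad(t\downarrow0).
$$
Also $E\operatorname{dist}^2(\Xi R^{1/2},\tau\partial\omega(\Gamma))>0$, because $R\neq0$ and subgradients are bounded. Thus $\mathcal E(R,\tau,V_t)/t\to\infty$, as required. Again $\kappa\le-c$ with high probability, and Proposition 1 with Lemma 3(b) proves failure. ∎

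### A.4 Theorem 2

Let the first $s$ blocks be the active ones. For $R\succeq0$, put
$$
\varrho(R)=\max_{V\in\mathcal V}\langle V,R\rangle=\max_{\omega(H)\le1}\|HR^{1/2}\|^2.
$$
Let $\omega^*$ be the dual norm of $\omega$. The map $\Xi_l\mapsto\omega^*(\Xi_lR^{1/2})$ is $\sqrt{\varrho(R)}$-Lipschitz, and $\operatorname{dist}(Y,\tau\partial\omega(0))\le C(\omega^*(Y)-\tau)_+$. For fixed $R\neq0$ and $t>\varrho(R)$, Gaussian concentration therefore gives
$$
E\sum_{l>s}\operatorname{dist}^2\big(\Xi_lR^{1/2},\sqrt{2t\ell}\;\partial\omega(0)\big)\le CLe^{-\ell}=Cs. \tag{6}
$$
Taking $R=I$ and adding the active blocks yields
$$
E\max_{H\in D_1}\langle H,\Xi\rangle\le E\operatorname{dist}(\Xi,\sqrt{2t\ell}\,F)=O(\sqrt{s\ell}).
$$
This verifies the width condition of Proposition 1. Note also that $s=o(n)$.

**Stability.** Choose $t\in(\delta_{\rm S},\delta)$. Apply Lemma 2 with $\mathcal W=\mathcal V$ and $\mathcal D=\{-B(\Gamma)\}$, where $B$ ranges over measurable selections of $\partial\omega$. Then $\varrho(R_a)<t$. Adding a small positive constant to $a$ preserves this inequality and part (c), and ensures (4).

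Put $\tau=\sqrt{2t\ell}$. On active blocks set $B_l=B(\Gamma_l^*)$. On inactive blocks choose $B_l\in\partial\omega(0)$ so that $\tau B_l$ is nearest to $\Xi_lR_a^{1/2}$. For every unit $H\in D$,
$$
\langle H,\Xi R_a^{1/2}\rangle\le\langle H,\Xi R_a^{1/2}-\tau B\rangle\le\tau\sqrt s\,(N_a(H)+r_s)+W.
$$
Here $W$ is the norm of the matrix formed by the active noise blocks and the inactive residuals, and $EW=O(\sqrt s)$ by (6). Since $\tau\sqrt{s/n}\to\sqrt{t/\delta}<1$, inequality (4) shows that $\kappa\ge c$ with high probability, for $\mathcal H=\{H\in D:\|H\|=1\}$ and $f=0$. Proposition 1 gives stability.

**Failure.** Choose a positive definite $V_0\in\mathcal V$ and $\eta\in(0,1)$ such that
$$
(1-\eta)^2\,E\min_{B\in\partial\omega(\Gamma)}|B|_{V_0}^2>\delta.
$$
We bound (3) for $Y=\Xi R^{1/2}$, uniformly over $\tau\ge0$ and $R\succeq0$ of trace one. For such $R$ we have $\varrho(R)\ge c$.

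*Case 1: $\tau\ge(1-\eta)\sqrt{2\varrho(R)\ell}$.* Keep only the active blocks. Their noise has norm $O_P(\sqrt s)$, uniformly in $R$. By the law of large numbers, there is $c'>0$ such that
$$
n^{-1/2}\operatorname{dist}_{V_0}(Y,\tau F)\ge(1+c')\sqrt{\varrho(R)}-o_P(1).
$$
Since $\langle V_0,R\rangle\le\varrho(R)$, the supremum in (3) is bounded away from zero.

*Case 2: $\tau<(1-\eta)\sqrt{2\varrho(R)\ell}$.* Fix a finite set of unit matrices $U'\in\mathbb R^{m\times q}$ such that every unit $U$ has $\langle U,U'\rangle\ge1-\eta/4$ for one of them. For large $\ell$, a Gaussian block lies within distance one of $(1-\eta/2)\sqrt{2\ell}\,U'$ with probability at least $e^{-(1-\eta/2)\ell}$.

With high probability, each of these finitely many balls therefore contains at least $se^{\eta\ell/2}/4$ inactive blocks $\Xi_l$. On this event, for every unit $U$, at least that many inactive blocks satisfy
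$$
\langle U,\Xi_l\rangle\ge(1-3\eta/4)\sqrt{2\ell}-1\ge(1-\eta)\sqrt{2\ell}+1.
$$
Let $H_0$ attain the maximum defining $\varrho(R)$, and take $U=H_0R^{1/2}/\sqrt{\varrho(R)}$. For each such block and each $B_l\in\partial\omega(0)$,
$$
\langle H_0,\Xi_lR^{1/2}-\tau B_l\rangle\ge\sqrt{\varrho(R)}\,\langle U,\Xi_l\rangle-\tau\ge\sqrt{\varrho(R)}.
$$
As $\|H_0\|\le C$, we obtain $n^{-1}\operatorname{dist}^2(Y,\tau F)\ge ce^{\eta\ell/2}/\ell\to\infty$. The choice $V=I$ bounds the supremum in (3) away from zero.

Thus $\kappa\le-c$ with high probability for $\mathcal H=D_1$, $\mathcal I=\{1\}$ and $f=0$. Proposition 1 and Lemma 3(b) complete the proof. ∎

### A.5 Corollary 1

Put $H=\widehat\Gamma-\Gamma^*$, $r=\|\widetilde XH\|/\sqrt n$ and $d=\Omega'(H)/\sqrt s$. A subgradient vanishing on the inactive blocks shows that $d\ge-C\|H\|$.

Let $H^0$ have active blocks $-\Gamma_l^*/(\sqrt s\,\omega(\Gamma_l^*))$ and vanish elsewhere. Then $\Omega'(H^0)=-\sqrt s$ and $\|H^0\|\le C$. With high probability, $\|\mathcal XH^0\|\le C\sqrt n$. Since $H+d_+H^0\in D$, stability gives $\|H\|\le C(r+d_+)$.

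On the event $\|\epsilon\|\le2\sigma\sqrt n$, comparing the objective at $\widehat\Gamma$ and $\Gamma^*$ gives
$$
r^2/2+\sigma d\le2\sigma r.
$$
Hence $d\le2\sigma$ and $\|H\|\le C(r+\sigma)$. Substituting $d\ge-C\|H\|$ yields $r^2\le C\sigma(r+\sigma)$. So $r\le C\sigma$ and $\|H\|\le C\sigma$.

For the second claim, let $\mathcal M$ be the set of matrices that minimize $\Omega$ among all matrices with the same fitted values. It is a closed cone containing every estimate. If recovery fails, then $\Gamma^*\notin\mathcal M$, and we take $b=\operatorname{dist}(\Gamma^*,\mathcal M)$. ∎

### A.6 Corollary 2

**(i)** Fix $R\succ0$ and $\eta>0$. The function
$$
V\mapsto\int\log(w^\top Vw)\,d\mu+\eta\log\det V-\langle V,R\rangle
$$
tends to $-\infty$ at infinity and at the boundary of the positive definite cone. At its maximizer, $\Phi(V)^{-1}+\eta V^{-1}=R$. Consequently $\Phi(V)\succeq R^{-1}$ and $\langle V,R\rangle=1+\eta q$. The ratio defining $\delta_{\rm P}$ is then at least $\delta_{\rm G}(R)/(1+\eta q)$. Let $\eta\to0$.

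For the upper bound, use $w^\top Vw\le\langle V,T\rangle\,w^\top T^{-1}w$. Tyler's equation gives $\Phi(V)\preceq q\langle V,T\rangle T^{-1}$. Now take $R=T$.

**(ii)** Here $\mathcal V=\{V\succeq0:\operatorname{tr}V\le1\}$, and the only subgradient is $B=\Gamma/\|\Gamma\|$. This gives the formula.

Suppose $M\succ0$. Since $\langle M,\Phi(M)^{-1}\rangle=1$, Cauchy–Schwarz gives
$$
\langle M,\Phi(M)\rangle\ge(\operatorname{tr}M)^2=1,
$$
with equality only if $\Phi(M)=I$. For singular $M$, the choice $V=(1-\eta)M+\eta I/q$ gives the lower bound $1-\eta$ in the same way.

Conversely, suppose $\Phi(M)=I$, and put $\chi(w)=Bw/(w^\top Mw)$. Then $\int\chi w^\top d\mu=B$ and $E\chi(w)^2=1/(w^\top Mw)$. Lemma 1 gives $E|B|_V^2\le\operatorname{tr}V$, so $\delta_{\rm S}\le1$. ∎

### A.7 Corollary 3

**(i)** Put $k_0=1+(1-\alpha)\sqrt m$. From (1), $\omega(H)\ge k_0\|H\|$, with equality for a single main effect. So $\operatorname{tr}V\le k_0^{-2}$ on $\mathcal V$, and $k_0^{-2}e_0e_0^\top\in\mathcal V$. Letting $V$ approach this matrix and using $\Phi(V)\succeq V$ proves the lower bound.

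When interactions vanish, setting the interaction columns of a subgradient to zero leaves a subgradient $be_0^\top$. The function $\chi=\|\tilde z\|\,b$ depends only on $w$ and satisfies $\int\chi w^\top d\mu=b\,E\tilde z^\top=be_0^\top$. By Lemma 1,
$$
|be_0^\top|_V^2\le\|b\|^2E\,\tilde z^\top V\tilde z\le\|b\|^2\operatorname{tr}V\le\|b\|^2/k_0^2.
$$
This proves the upper bound. The possible vectors $b$ are exactly the subgradients of (1) for $K=0$.

**(ii)** Let $\zeta_1,\zeta_0$ be the two values of $\tilde z$, with probabilities $\pi_1=\pi$ and $\pi_0=1-\pi$. Standardization makes $\sqrt{\pi_0}\,\zeta_0$ and $\sqrt{\pi_1}\,\zeta_1$ orthonormal. Hence (2) becomes
$$
\Phi(V)=\sum_{k=0}^1\pi_k\,(\zeta_k^\top V\zeta_k)\,\zeta_k\zeta_k^\top.
$$
As $\pi\to0$, we have $\sqrt\pi\,\zeta_1\to e_1$ and $\zeta_0\to e_0$. So $\pi\Phi(V)\to(e_1^\top Ve_1)\,e_1e_1^\top$, uniformly on $\mathcal V$.

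Put $k_1=1+(1-\alpha)(\sqrt m+2^{-1/2})$. Then $\omega(H)\ge k_1\|He_1\|$, with equality for a single interaction. Thus $\max_{\mathcal V}e_1^\top Ve_1=k_1^{-2}$, which gives the limit.

Finally, if $\theta_j\ne0$, the corresponding entry of every subgradient is $\alpha\operatorname{sign}(\theta_j)+(1-\alpha)t_j\theta_j$ for some $t_j>0$. This entry is nonzero and has absolute value at least $\alpha$, which proves both statements about the numerator. ∎
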